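# Unflattening Every Input – How Qubit Count and Depth Set Worst-Case Output Variance in Angle-Encoded Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barren plateaus can be caused by the encoded data even when the circuit's dynamical Lie algebra is small. For the off-diagonal ansatz on $n$ qubits, Strobl et al. showed that a shared random rotation of the data gives, with constant probability, a dataset-averaged output variance of order $1/n$ under Haar or exact 2-design sampling. We strengthen this to a guarantee for every input and remove the design assumption. With probability $1-e^{-\Omega(n)}$, one rotation gives variance $\Theta(1/n)$ to all points of any set whose squared Gaussian width is at most $(1/2-\varepsilon)n$. The constant $1/2$ cannot be increased by any choice of rotation. For the brickwork circuit with $L\ge 8d$ layers, the worst-case variance on a $d$-dimensional subspace below this threshold is $\ell^{-1}e^{-\Theta(d^2/L)}$ up to constant factors, where $\ell=\min\{\sqrt L,n\}$. We also determine the optimal dependence on the size of a finite dataset. Finally, for arbitrary data and labels, a label-free test certifies a mean squared gradient norm $\Omega(\ell^{-3})$ of the supervised loss. All statements concern random initialization of a model with one encoding block.

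## I. Introduction

Barren plateaus (BPs) limit the size at which parameterized quantum circuits can be trained from a random starting point [2]. A common diagnostic is the variance, over the parameters, of the output $f_\theta=\operatorname{Tr}[U(\theta)\rho U^\dagger(\theta)O]$. Suppose that the readout lies in the dynamical Lie algebra (DLA) and that the circuit is a 2-design on the associated group. This variance is then determined by the projections of the state and readout onto the simple components of the DLA [3, 4]. The squared size of the state's projection is called its purity with respect to the algebra.

Strobl et al. [1] work out this dependence for angle-encoded product states. For the off-diagonal ansatz, whose DLA is $\mathfrak{so}(n)\oplus\mathfrak{so}(n)$ [5], the variance $V_\infty$ under Haar sampling and the purity $\mathcal P$ are

$$
V_\infty=\frac{2\,\mathcal P}{n(n-1)},\qquad
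\mathcal P=\sum_{\substack{j<k\\ k-j\text{ odd}}}q_{jk},\qquad
q_{jk}=s_js_k\prod_{j<l<k}(1-s_l), \tag{1}
$$

where $s_k=\sin^2\phi_k$ and $\phi_k$ are the encoding angles. Their central result is a preprocessing certificate. One random rotation is applied to the whole dataset and is kept if the mean purity reaches half of its value for uniform angles. Their lower bound on the acceptance probability tends to $1/5$, and acceptance certifies a mean variance $\Theta(1/n)$.

As its authors point out, this certificate leaves several questions open. An average does not protect individual samples or inputs outside the dataset. The depth at which the actual circuit obeys Eq. (1) is not determined. Output variance also does not by itself control a supervised loss, in which different samples can cancel.

Other work addresses parts of these questions in different settings. Thanasilp et al. [6] transfer BPs from linear outputs to supervised losses, which gives upper bounds on gradients. Letcher et al. [7] bound variances of Pauli-rotation circuits without a design assumption. Shen et al. [8] lower-bound the gradient variance of a quadratic generative loss after averaging over targets.

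Diffusion of Majorana operators in random free-fermion circuits is also known [9]. In Ref. [10], Bian and Wu reduce second moments of brickwork matchgate circuits to a two-particle walk, and compare it with a free walk using a numerically observed sign pattern. Lami [11] describes the walk as an exclusion process and proves an almost quadratic depth lower bound for anticoncentration. We use the same reduction and obtain two-sided bounds from Delmotte's theorem [12]. Our treatment of infinite input sets builds on Gordon's escape theorem [13], and the resulting threshold is of the kind familiar from convex signal recovery [14].

In this work we retain the preprocessing, ansatz, and readout of Ref. [1] and determine how much they can guarantee. Specifically, we (i) bound the output variance of the brickwork circuit from both sides at finite depth; (ii) prove our main result, Eq. (7), which holds simultaneously for every input of a possibly infinite set; (iii) show that its qubit threshold and depth dependence are optimal over all rotations; (iv) find the optimal guarantee for finite datasets and show that the original test fails with exponentially small probability; and (v) certify supervised gradients for arbitrary labels. Section II fixes the model, Section III derives the results, and Section IV discusses their scope. The longer estimates are proved in the appendices.

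## II. Background

*a) Preconditioning:* Throughout, $n\ge3$ and $D\ge2n$. For a rotation $Q\in SO(D)$ and a nonzero input $x\in\mathbb R^D$, put

$$
(a_k,b_k)=\frac{\sqrt D}{\|x\|}\big((Qx)_{2k-1},(Qx)_{2k}\big),\qquad k=1,\dots,n.
$$

The angle $\phi_k$ is the polar angle of this pair, so that $s_k=b_k^2/(a_k^2+b_k^2)$. We set $\phi_k=0$ if the pair vanishes. Probabilities over $Q$ refer to Haar measure. For each fixed $x$, the vector $Qx$ has the direction of a standard Gaussian vector, so its $n$ angles are independent and uniform [1].

We measure the size of a set $\mathcal X$ of nonzero inputs by its Gaussian width

$$
w(\mathcal X)=\mathbb E\sup_{x\in\mathcal X}\frac{\langle g,x\rangle}{\|x\|},\qquad g\sim\mathcal N(0,I_D).
$$

Standard estimates give $w^2\le 2\log m$ for $m$ points and $w^2\le d$ for any subset of a $d$-dimensional subspace.

*b) Circuits:* One layer applies $R_{XX}$ and $R_{YY}$ to the odd bonds $(1,2),(3,4),\dots$ and then to the even bonds $(2,3),(4,5),\dots$, where $R_P(\alpha)=e^{-\mathrm i\alpha P/2}$. The circuit has $L$ layers, and all gate angles are independent and uniform on $[0,2\pi)$. We write $L=\infty$ for Haar sampling on the dynamical Lie group.

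*c) Encoding and Measurement:* The input state is $\bigotimes_kR_y(\phi_k)|0\rangle$. The readout is $O=X_iX_{i+1}+Y_iY_{i+1}$ on an arbitrary fixed bond. For each $2\le N\le n$, fix an interval $W_N$ of $N$ sites containing $i$ and $i+1$. Let $\mathcal P_N$ be the sum in Eq. (1) restricted to $j,k\in W_N$, so that $\mathcal P_n=\mathcal P$. Its mean under uniform angles is [1]

$$
\mu_N=\sum_{r<N,\ r\text{ odd}}(N-r)2^{-(r+1)}=\frac N3+\mathcal O(1),\qquad \mu_N\ge\frac{N-1}4 .
$$

Table I lists the symbols used most often.

**Table I: Notation**

| Symbol | Meaning |
|---|---|
| $n,\ D,\ m,\ L$ | Numbers of qubits, coordinates, samples, and layers |
| $\ell$ | Diffusion length $\min\{\sqrt L,n\}$ |
| $V_L(x)$ | Output variance over the parameters at input $x$ |
| $\mathcal P_N,\ \mu_N$ | Purity in the window $W_N$ and its uniform-angle mean |
| $c,\ C$ | Positive absolute constants that may change between lines |
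| $c_\varepsilon,\ C_\varepsilon$ | Positive constants depending only on $\varepsilon$ |

## III. Results

We first rewrite the purity and relate it to the variance at finite depth. We then prove the guarantee for every input and its converse, before turning to finite datasets and supervised losses.

*a) Parity Switches:* For a set $M$ of sites, let $J(M)$ count the pairs of consecutive elements of $M$ that have opposite parity. Mark each site $k\in W_N$ independently with probability $s_k$, and let $M$ be the marked set. Then

$$
\mathcal P_N=\mathbb E\,J(M). \tag{2}
$$

Indeed, $q_{jk}$ is the probability that $j$ and $k$ are consecutive marks. Inserting a mark increases $J$ by $0$, $1$, or $2$. Thus $J$ is monotone under inclusion, and changing one $s_k$ changes $\mathcal P_N$ by at most $2$. Every switch has an even endpoint, so we also have $\mathcal P\le2\sum_{k\text{ even}}s_k$.

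*b) Finite Depth:* At depth $L$, the uniform weight in Eq. (1) is replaced by a probability distribution $p_L$ on pairs $j<k$:

$$
V_L=\sum_{k-j\text{ odd}}p_L(j,k)\,q_{jk}. \tag{3}
$$

Writing $R=|j-i|+|k-i-1|$, this distribution satisfies

$$
c\,\ell^{-2}e^{-CR^2/L}\,\mathbf 1_{\{R<L\}}\ \le\ p_L(j,k)\ \le\ C\,\ell^{-2}e^{-cR^2/L}. \tag{4}
$$

Both statements are proved in Appendix A. Pairs inside $W_N$ have $R<2N$, and the marking interpretation gives $\sum_{k>j}q_{jk}\le s_j$. For every input, we therefore obtain

$$
V_L\ \ge\ c\,\ell^{-2}e^{-CN^2/L}\,\mathcal P_N\qquad\text{if }2N\le L, \tag{5}
$$

$$
V_L\ \le\ C\ell^{-2}\sum_{j=1}^ns_j\,e^{-c(j-i)^2/L}\ \le\ C/\ell . \tag{6}
$$

Appendix A also shows that $|V_L-V_\infty|\le Ce^{-cL/n^2}V_\infty$ for all inputs when $L\ge n^2$. Depth of order $n^2$ is necessary as well, since the input with all $s_k=1$ has $V_L\ge c/\ell$ and $V_\infty=2/n$. This identifies the depth at which Eq. (1) describes the brickwork circuit.

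*c) Guarantee for Every Input:* Our main result is the following.

*Let $0<\varepsilon\le1/4$, let $\mathcal X\subset\mathbb R^D\setminus\{0\}$, and let $d\ge1$ be an integer with $w(\mathcal X)^2\le d\le(1/2-\varepsilon)n$. Let $L\ge8d$. With probability at least $1-C_\varepsilon e^{-c_\varepsilon(d+\ell)}$ over $Q$,*

$$
\frac{c_\varepsilon}{\ell}\,e^{-Cd^2/L}\ \le\ V_L(x)\ \le\ \frac C\ell\qquad\text{for every }x\in\mathcal X. \tag{7}
$$

*On the same event, Eq. (7) holds at every larger depth, including $L=\infty$.*

In particular, for $L\ge n^2$, every input has variance $\Theta(1/n)$ with probability $1-e^{-\Omega(n)}$. The rotation is drawn without looking at the data, so unseen points of $\mathcal X$ are covered too.

The key step is a uniform purity bound. If $w(\mathcal X)^2\le(1/2-\varepsilon)N$, then

$$
\Pr_Q\Big[\inf_{x\in\mathcal X}\mathcal P_N(x)\ge c_\varepsilon N\Big]\ \ge\ 1-C_\varepsilon e^{-c_\varepsilon N}. \tag{8}
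$$

By Eq. (2), small purity forces almost half of the coordinates $b_k$ to be small, on a set that is nearly a parity class. There are few such sets, and Gordon's theorem excludes each of them. Appendix B gives the full proof.

To deduce Eq. (7), take $N=\max\{\min\{n,4d\},\lceil\ell\rceil\}$. Then

$$
(d+\ell)/2\le N\le n,\qquad 2N\le L,\qquad N^2\le16d^2+4L .
$$

Every window size $N'\in[N,n]$ satisfies $d\le(1/2-\varepsilon)N'$. Summing the failure probabilities in Eq. (8), the purity bound holds for all these sizes except with probability $C_\varepsilon e^{-c_\varepsilon N}$. Equation (5) and $N\ge\ell$ now give the lower bound, and Eq. (6) gives the upper bound. Larger depths use windows of size at least $N$. The case $L=\infty$ follows from Eq. (1) with $N'=n$.

*d) Matching Obstructions:* Neither the qubit threshold nor the exponential factor can be avoided by choosing $Q$ more carefully.

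*Let $E\subset\mathbb R^D$ be a subspace of dimension $d\ge1$. For every $Q$, some nonzero $x\in E$ satisfies*

$$
V_L(x)\ \le\ \frac C\ell\,e^{-cd^2/L}\qquad\text{for all }L\ge1. \tag{9}
$$

*If $d>n/2$, some nonzero $x\in E$ has $f_\theta(x)=0$ at every depth and for all parameters.*

There are at most $d-1$ sites with $|j-i|\le d/2-1$. The linear conditions $(Qx)_{2j}=0$ at these sites therefore have a nonzero solution in $E$, for which $s_j=0$ there. All other sites satisfy $(j-i)^2\ge d^2/8-1$. Using half of the exponent in Eq. (6) for this bound and summing the other half gives Eq. (9).

If $d>n/2$, we instead impose $(Qx)_{2k}=0$ at all $\lfloor n/2\rfloor$ even sites $k$. Then $\mathcal P=0$, so every operator in the DLA has zero expectation and the output vanishes.

For almost every $Q$, these examples do not rely on our convention for vanishing pairs. The input can be chosen as a function of the constrained rows of $Q$, and its other rotated coordinates are then nonzero almost surely.

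Together, Eqs. (7) and (9) identify the resources needed to protect all directions of $d$-dimensional data. The number of qubits has a sharp threshold at $2d$. Beyond it, depth of order $d^2$ is necessary and sufficient for every direction to have variance of order $1/\ell$.

*e) Finite Datasets:* For finite sets, we can go beyond the width condition.

*For any $m$ nonzero inputs and $0<\delta<1$, with probability at least $1-\delta$,*

$$
\min_{x\in\mathcal X}V_\infty(x)\ \ge\ \frac1{60\,n}\Big(\frac{\delta}{2m}\Big)^{4/(n-1)}. \tag{10}
$$

*Moreover, uniformly for $D\le2^n$ and $m\le e^{n^2}$,*

$$
\inf_{|\mathcal X|\le m}\ \sup_{Q}\ \min_{x\in\mathcal X}V_\infty(x)=\Theta\!\Big(\frac{m^{-4/n}}{n}\Big). \tag{11}
$$

The proofs are in Appendix C. By Eqs. (3) and (4), the same orders hold for all $L\ge n^2$. In this range of $D$, variance $\Theta(1/n)$ can thus be guaranteed for every sample exactly when $\log m=\mathcal O(n)$. Inverse-polynomial variance can be guaranteed exactly when $\log m=\mathcal O(n\log n)$. A random rotation attains both limits.

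*f) Acceptance Probability:* The averaged guarantee also improves, with no condition on the data.

*For every distribution $\mathcal D$ on nonzero inputs and every $t>0$,*

$$
\Pr_Q\big[\pm(\mathbb E_{\mathcal D}\mathcal P_N-\mu_N)\ge t\big]\ \le\ e^{-t^2/(2N)}\qquad\text{for either sign.} \tag{12}
$$

For fixed $x$, the purity is a function of $N$ independent angles with differences bounded by $2$. The exponential-moment form of McDiarmid's inequality [16] gives $\mathbb E_Qe^{\lambda(\mathcal P_N-\mu_N)}\le e^{\lambda^2N/2}$ for all real $\lambda$. Jensen's inequality transfers this bound to $\mathbb E_{\mathcal D}\mathcal P_N$. Markov's inequality with $\lambda=\pm t/N$ proves Eq. (12).

The test of Ref. [1] therefore rejects with probability at most $e^{-\mu_n^2/(8n)}=\mathcal O(e^{-n/72})$. Since $\mathcal D$ may be the population itself, this is also a population guarantee.

*g) Supervised Loss:* Let $\mathcal D$ now be any distribution of nonzero inputs $x$ and real labels $y$ with $\mathbb E y^2<\infty$. This includes every finite labeled dataset. Put $\mathcal L(\theta)=\mathbb E_{\mathcal D}(f_\theta(x)-y)^2$. Let $\vartheta_r$ be the angle of the first-layer $R_{YY}$ gate on the bond $(2r-1,2r)$.

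*Suppose $\ell\ge50$ and $N=\lceil\ell\rceil$. Every rotation with $\mathbb E_{\mathcal D}\mathcal P_N\ge\mu_N/2$ satisfies*

$$
\operatorname{Var}_\theta[\mathcal L]\ge\frac c{\ell^3},\qquad
\sum_r\operatorname{Var}_\theta[\partial_{\vartheta_r}\mathcal L]\ge\frac c{\ell^3},\qquad
\max_r\operatorname{Var}_\theta[\partial_{\vartheta_r}\mathcal L]\ge\frac c{\ell^4}. \tag{13}
$$

The hypothesis does not involve the labels and fails with probability at most $e^{-c\ell}$ by Eq. (12). For $L\ge n^2$, it is exactly the test of Ref. [1].

To prove Eq. (13), we isolate Fourier coefficients of $\mathcal L$ in which samples cannot cancel. Appendix A writes the output as

$$
f_\theta(x)=\sum_{k-j\text{ odd}}\chi_{jk}(x)\,\omega_{jk}(\theta),\qquad
\chi_{jk}=\sin\phi_j\sin\phi_k\prod_{j<l<k}\cos\phi_l, \tag{14}
$$

with $\chi_{jk}^2=q_{jk}$ and $\mathbb E\,\omega_{jk}^2=p_L(j,k)$. Call $(j,k)$ *active* if $j=2r$ and $k=2r'-1$ with $r<r'\le\lfloor n/2\rfloor$. Fix all parameters other than $\vartheta$. As shown in Appendix A, an active coefficient has the form

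$$
\omega_{jk}=A^+_{jk}e^{\mathrm i(\vartheta_r+\vartheta_{r'})}+A^-_{jk}e^{\mathrm i(\vartheta_r-\vartheta_{r'})}+\text{c.c.},
$$

while every other coefficient depends on at most one $\vartheta_r$, with degree at most one.

All frequencies of $f_\theta$ therefore have entries in $\{-1,0,1\}$, with at most two nonzero entries. The frequency $2(e_r\pm e_{r'})$ cannot occur in the label term $yf_\theta$. In $f_\theta^2$, it arises only by squaring the term of frequency $e_r\pm e_{r'}$. Its coefficient in $\mathcal L$ is consequently

$$
\bar q_{jk}\,(A_{jk}^\pm)^2,\qquad \bar q_{jk}=\mathbb E_{\mathcal D}\,q_{jk}.
$$

We have $p_L(j,k)=2\,\mathbb E(|A_{jk}^+|^2+|A_{jk}^-|^2)$. By Cauchy–Schwarz, the four frequencies $\pm2(e_r\pm e_{r'})$ have expected total squared coefficient

$$
2\bar q_{jk}^{\,2}\,\mathbb E\big(|A_{jk}^+|^4+|A_{jk}^-|^4\big)\ \ge\ \tfrac14\,\bar q_{jk}^{\,2}\,p_L(j,k)^2 .
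$$

Different active pairs give different frequencies, and derivatives of periodic functions have mean zero. Parseval's identity yields

$$
\operatorname{Var}[\mathcal L]\ge\frac14\sum_{\text{active}}\bar q_{jk}^{\,2}\,p_L(j,k)^2,\qquad
\operatorname{Var}[\partial_{\vartheta_r}\mathcal L]\ge\sum_{\text{active},\ j=2r}\bar q_{jk}^{\,2}\,p_L(j,k)^2 . \tag{15}
$$

It remains to use the test. Parity switches alternate in direction, so at least $(J-1)/2$ of them go from an even site to an odd site. These pairs are active, except possibly one ending at $n$. At most $N/64$ of them have length above $64$. Hence the active pairs in $W_N$ of length at most $64$ satisfy

$$
\sum\bar q_{jk}\ \ge\ \frac{(N-1)/8-3}{2}-\frac N{64}\ \ge\ \frac N{64},
$$

where we used $N\ge50$. There are at most $32N$ such pairs, so $\sum\bar q_{jk}^{\,2}\ge cN$. Each has $p_L(j,k)\ge c\ell^{-2}$ by Eq. (4), and they involve at most $N$ values of $r$. Substitution into Eq. (15) proves Eq. (13).

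The two gradient bounds have the best possible order for these gates at every such depth. Appendix D gives matching upper bounds for standard Gaussian inputs with zero labels.

## IV. Conclusion

A shared random rotation protects every input of a set whose squared Gaussian width stays a fixed fraction below $n/2$. No rotation protects a subspace of dimension above $n/2$. At finite depth, the readout explores about $\sqrt L$ sites, so $d$-dimensional data also require depth of order $d^2$ for a uniform variance of order $1/\ell$. Table II compares these conclusions with the earlier certificate.

**Table II: Guarantees for the off-diagonal ansatz after a shared rotation**

| | Ref. [1] | This work | Matching obstruction |
|---|---|---|---|
| Inputs covered | Dataset average | Every input if $w^2\le(1/2-\varepsilon)n$ | Subspaces with $d>n/2$ |
| Circuit ensemble | Haar or exact 2-design | Brickwork with $L\ge8d$ | Eq. (9) |
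| Worst of $m$ samples | Not controlled | $\Omega(m^{-4/n}/n)$ for $m\le e^{n^2}$ | Eq. (11) |
| Rejection probability | At most $4/5+o(1)$ | $\mathcal O(e^{-n/72})$ | – |
| Supervised gradient | Not controlled | Mean squared norm $\Omega(\ell^{-3})$ | Appendix D, for the gates in Eq. (13) |

We have not optimized the unspecified constants, so the bounds describe scaling and need not be informative for a few qubits. They do not cover data re-uploading or imply that training reaches a small loss. The circuit family remains classically simulable [15].

## Appendix A: Brickwork Moments

*a) Two Majorana Chains:* We use the standard Jordan–Wigner description [5, 15]. For $\alpha\in\{0,1\}$, let $\gamma_k^\alpha=Z_1\cdots Z_{k-1}Y_k$ if $k\equiv\alpha\pmod 2$, and $\gamma_k^\alpha=Z_1\cdots Z_{k-1}X_k$ otherwise. Put $B^\alpha_{jk}=-\mathrm i\gamma_j^\alpha\gamma_k^\alpha$ for $j<k$.

If $j\equiv\alpha$ and $k\not\equiv\alpha$, then $B^\alpha_{jk}=X_jZ_{j+1}\cdots Z_{k-1}X_k$, whose input expectation is $\chi_{jk}$. Every other $B^\alpha_{jk}$ contains a factor $Y$ and has expectation zero.

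On each bond, $\{B^0_{k,k+1},B^1_{k,k+1}\}=\{X_kX_{k+1},-Y_kY_{k+1}\}$. A gate with angle $\theta$ therefore rotates one pair $(\gamma^\alpha_k,\gamma^\alpha_{k+1})$ by $\pm\theta$ and fixes all other Majorana operators. The two chains undergo independent brickworks of uniform planar rotations, and

$$
U^\dagger OU=\sum_\alpha\sum_{j<k}\omega^\alpha_{jk}B^\alpha_{jk},\qquad
\omega^\alpha_{jk}=\pm(u_j^\alpha v_k^\alpha-u_k^\alpha v_j^\alpha). \tag{16}
$$

Here $u^\alpha,v^\alpha$ are the images of $e_i,e_{i+1}$ under the rotations of chain $\alpha$, applied in reverse circuit order. Setting $\omega_{jk}=\omega_{jk}^{j\bmod2}$ gives Eq. (14).

The $R_{YY}$ gates on odd bonds belong to chain $0$. The angles $\vartheta_r$ are the last rotations applied to $u^0$ and $v^0$. Thus $\omega^0_{2r,2r'-1}$ is bilinear in $(\cos\vartheta_r,\sin\vartheta_r)$ and $(\cos\vartheta_{r'},\sin\vartheta_{r'})$ for every active pair. The only other chain-$0$ terms in Eq. (14) have $k=n$ with $n$ odd, and each is linear in one such vector. This proves the form used in Section III-g.

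*b) Second Moments:* A gate on $(k,k+1)$ rotates the two coefficients indexed by $\{j,k\}$ and $\{j,k+1\}$, for each $j$ outside the bond. It fixes all remaining coefficients.

On average, the gate thus erases the rotated coefficients and keeps the others. Since $n\ge3$, the initial pair $(i,i+1)$ has an adjacent bond, so $\mathbb E\omega^\alpha=0$ after one layer.

Now suppose that the second-moment matrix of $\omega^\alpha$ is diagonal, as it is initially. It is then block diagonal with respect to the rotated pairs, and averaging over the gate angle replaces each block $\operatorname{diag}(p,p')$ by $\frac{p+p'}2I$. The matrix therefore stays diagonal. Its diagonal $p_L$ is a probability distribution and is the same for both chains. Independence of the chains now gives Eq. (3).

*c) A Reversible Walk:* We treat two state spaces $\Lambda\subset\mathbb Z^\nu$ together, the second being needed in Appendix D:

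- the triangle $\{(j,k):1\le j<k\le n\}$, with $\nu=2$ and weight $\zeta=1$;
- the cube $\{1,\dots,n\}^4$, with $\nu=4$ and weight $\zeta(z)=\mathbb E[g_{z_1}^2g_{z_2}^2g_{z_3}^2g_{z_4}^2]\in[1,105]$, where $g$ is standard Gaussian.

The odd bonds and any idle site partition the chain into blocks. Call two points of $\Lambda$ equivalent if corresponding coordinates lie in the same block. Let $E_o$ resample a point within its class with probability proportional to $\zeta$. Define $E_e$ in the same way from the even bonds. By the previous paragraph, $p_L=\delta_{(i,i+1)}(E_eE_o)^L$ on the triangle.

Both kernels are idempotent and reversible for $\zeta$. Hence $T=E_oE_eE_o$ is reversible and $(E_eE_o)^L=E_eT^{L-1}$ for $L\ge2$. The kernel $T$ moves each coordinate by at most three. It can stay in place or make any unit lattice step within $\Lambda$, and its nonzero entries exceed an absolute constant.

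*d) Gaussian Bounds:* We use Delmotte's theorem [12] in the following form. Consider a reversible walk $K$ with reversible weight $\zeta$ on an infinite connected graph. Assume that every vertex has a loop and that all nonzero transition probabilities are bounded below. Assume volume doubling, $\zeta(B(z,2r))\le C_1\zeta(B(z,r))$, and the Poincaré inequality

$$
\min_{a\in\mathbb R}\sum_{y\in B(z,r)}\zeta(y)|F(y)-a|^2\le C_2r^2\!\!\sum_{y,y'\in B(z,\lambda r)}\!\!\zeta(y)K(y,y')|F(y)-F(y')|^2
$$

for all $z$, $r$, and $F$. Then, whenever $\operatorname{dist}(z,z')\le t$, the probability $K^t(z,z')$ is bounded above and below by expressions

$$
C_3\,\frac{\zeta(z')}{\zeta(B(z,\sqrt t))}\,e^{-C_4\operatorname{dist}(z,z')^2/t}.
$$

The positive constants differ in the two bounds and depend only on those in the hypotheses. Delmotte takes $\lambda=2$. Under doubling, any fixed $\lambda\ge1$ is equivalent [17].

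To obtain an infinite graph, take $K=T\otimes S$ on $\Lambda\times\mathbb Z$, where $S$ makes steps $-1,0,1$ with equal probability. Two points can be joined by a shortest lattice path that changes the coordinates one after another. In the triangle, order the endpoints so that $j\le j'$ and pass from $(j,k)$ to $(j',k')$ through $(j,k')$. These paths stay in $\Lambda\times\mathbb Z$ and in every coordinate box containing their endpoints. In particular, graph distance is at most $\ell^1$ distance and is comparable to it.

Let $H$ be the set of points within $\ell^\infty$ distance $r\ge1$ of a given point of $\Lambda\times\mathbb Z$. Then $|H|=\Theta(r\min\{r,n\}^\nu)$, which gives doubling. Each of the paths between points of $H$ has at most $Cr$ edges, and each edge lies on at most $Cr|H|$ of them. Cauchy–Schwarz along the paths gives

$$
\sum_{y\in H}|F(y)-\bar F|^2=\frac1{2|H|}\sum_{y,y'\in H}|F(y)-F(y')|^2\le Cr^2\!\!\sum_{\substack{y,y'\in H\\ |y-y'|_1=1}}\!\!|F(y)-F(y')|^2,
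$$

where $\bar F$ is the average over $H$. Balls and boxes are comparable, so the Poincaré inequality holds with constants independent of $n$.

Apply the theorem to $K^t((z,0),(z',0))$ and divide by $S^t(0,0)=\Theta(t^{-1/2})$. With $R=|z-z'|_1$, we find for $t\ge1$

$$
\frac{c\,e^{-CR^2/t}}{\min\{\sqrt t,n\}^{\nu}}\,\mathbf 1_{\{R\le t\}}\ \le\ T^t(z,z')\ \le\ \frac{C\,e^{-cR^2/t}}{\min\{\sqrt t,n\}^{\nu}} . \tag{17}
$$

The upper bound needs no restriction on $R$, because the kernel vanishes beyond graph distance $t$. The initial step $E_e$ moves a bounded distance and stays in place with probability at least $c$. Taking $t=L-1$ proves Eq. (4) for $L\ge2$, and the case $L=1$ is immediate.

*e) Mixing:* On the triangle, Eq. (17) with $t_0=n^2-1$ gives $c\le|\Lambda|\,T^{t_0}(z,z')\le C$ for all $z,z'$. The lower bound contracts the total-variation distance to uniformity by a fixed factor every $t_0$ steps. The upper bound, applied to the last $t_0$ steps, converts this into a pointwise estimate. Thus $\big||\Lambda|\,p_L(z)-1\big|\le Ce^{-cL/n^2}$ for $L\ge n^2$. Since $|\Lambda|=n(n-1)/2$, Eq. (3) gives the claimed convergence to $V_\infty$.

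## Appendix B: Uniform Purity Bound

We prove Eq. (8). Normalize the inputs to unit length and write $w=w(\mathcal X)$. Let $H_2$ be the binary entropy in nats. Choose $0<\eta\le\varepsilon/4$ with $2H_2(\eta)\le\varepsilon^2/324$, and put

$$
\tau=\varepsilon/27,\qquad A=18/\sqrt\eta,\qquad s_*=\tau^2/(\tau^2+A^2).
$$

After enlarging $C_\varepsilon$, we may assume $N\ge\max\{1/\eta,9/\varepsilon\}$.

*a) Random Projections:* Let $G$ be a standard Gaussian $k\times D$ matrix with $k<D$. For $t\ge0$, each of the following four inequalities fails with probability at most $e^{-t^2/2}$ [13, 18]:

$$
\inf_{\mathcal X}\|Gx\|\ge\sqrt k-1-w-t,\qquad \sup_{\mathcal X}\|Gx\|\le\sqrt k+w+t,
$$

$$
\sigma_{\min}(G)\ge\sqrt D-\sqrt k-t,\qquad \sigma_{\max}(G)\le\sqrt D+\sqrt k+t .
$$

Any $k$ fixed rows of $Q$ have the distribution of $(GG^{\mathsf T})^{-1/2}G$. The image of $x$ under this matrix has norm between $\|Gx\|/\sigma_{\max}$ and $\|Gx\|/\sigma_{\min}$.

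First take the $N\le D/2$ rows defining $(a_k)_{k\in W_N}$. With $t=\sqrt N$ and $t=\sqrt D/8$, respectively, we obtain $\sup\|Gx\|\le3\sqrt N$ and $\sigma_{\min}\ge\sqrt D/6$. Except with probability $2e^{-N/64}$,

$$
\sum_{k\in W_N}a_k^2\le324N\qquad\text{for all }x\in\mathcal X. \tag{18}
$$

Next fix $S\subset W_N$ with $|S|\ge(1-\varepsilon)N/2$. The width assumption gives

$$
\sqrt{|S|}-w\ \ge\ \Big(\sqrt{\tfrac12-\tfrac\varepsilon2}-\sqrt{\tfrac12-\varepsilon}\Big)\sqrt N\ \ge\ \frac\varepsilon3\sqrt N .
$$

With $t=\varepsilon\sqrt N/9$ and $t=\sqrt D$, respectively, we obtain $\inf\|Gx\|\ge\varepsilon\sqrt N/9$ and $\sigma_{\max}\le3\sqrt D$. Except with probability $2e^{-\varepsilon^2N/162}$,

$$
\sum_{k\in S}b_k^2\ge\tau^2N\qquad\text{for all }x\in\mathcal X. \tag{19}
$$

*b) Near-Parity Sets:* Cut $W_N$ at no more than $\eta N$ places. From successive pieces, take alternately the even and the odd sites, starting with either choice. Then delete at most $\eta N$ sites. Let $\mathcal S$ consist of the resulting sets that have at least $(1-\varepsilon)N/2$ elements.

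The usual binomial estimate gives $|\mathcal S|\le2e^{2H_2(\eta)N}$. By the choice of $\eta$, Eq. (18) and all instances of Eq. (19) with $S\in\mathcal S$ hold together except with probability

$$
2e^{-N/64}+4e^{-\varepsilon^2N/324}.
$$

Fix a rotation for which they hold, and take any $x\in\mathcal X$.

*c) Counting Switches:* Let $\mathcal G=\{k\in W_N:|b_k|\ge\tau,\ |a_k|\le A\}$. Every site of $\mathcal G$ has $s_k\ge s_*$. We claim that $J(\mathcal G)\ge\eta N$.

Suppose otherwise. Cutting once inside each switch divides $W_N$ into $J(\mathcal G)+1\le2\eta N$ pieces. On each piece, $\mathcal G$ occupies only one parity, and these parities alternate. Take the sites of the other parity in each piece, choosing either parity if $\mathcal G$ is empty. This gives at least $N/2-\eta N$ sites, none of them in $\mathcal G$.

Delete the sites with $|a_k|>A$. By Eq. (18), there are at most $\eta N$ of them. The remaining set $S$ has at least $(1/2-2\eta)N\ge(1-\varepsilon)N/2$ elements and therefore belongs to $\mathcal S$. However, $|b_k|<\tau$ throughout $S$, which contradicts Eq. (19). This proves the claim.

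Finally, each switch of $\mathcal G$ has both endpoints marked with probability at least $s_*^2$, in which case it is a switch of $M\cap\mathcal G$. Equation (2) and the monotonicity of $J$ give

$$
\mathcal P_N(x)\ \ge\ \mathbb E\,J(M\cap\mathcal G)\ \ge\ s_*^2\,\eta N .
$$

This proves Eq. (8).

## Appendix C: Dataset Size

*a) Small Purity:* For a fixed input, the $s_k$ are distributed as $\sin^2(\pi U_k/2)\ge U_k^2$, with independent uniform $U_k\in[0,1]$. Keeping only adjacent pairs gives $\mathcal P\ge\sum_{k<n}U_k^2U_{k+1}^2$.

We bound the Laplace transform by the weighting used in Schur's test. For $a,\lambda>0$,

$$
\int_0^1e^{-\lambda a^2b^2}b^{-1/2}\,db\ \le\ \kappa\,\lambda^{-1/4}a^{-1/2},\qquad \kappa=\tfrac12\Gamma(\tfrac14).
$$

Insert $1\le U_n^{-1/2}$ and integrate over $U_n,\dots,U_1$ in turn. This yields $\mathbb E e^{-\lambda\mathcal P}\le2(\kappa\lambda^{-1/4})^{n-1}$. Markov's inequality with $\lambda=1/(4u)$ and the estimate $4e\kappa^4<120$ give

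$$
\Pr_Q[\mathcal P\le u(n-1)]\ \le\ 2\,(120u)^{(n-1)/4}\qquad(u>0).
$$

A union bound and Eq. (1) prove Eq. (10). For $m\le e^{n^2}$, we have $m^{-4/(n-1)}\ge e^{-6}m^{-4/n}$. Taking $\delta=e^{-n}$ proves the lower bound in Eq. (11).

*b) One Dataset for All Rotations:* We use two standard facts [19, 20]. Intersections of at most $n$ half-spaces in $\mathbb R^D$ have Vapnik–Chervonenkis dimension $v\le CDn\log n$. For $p\le1/2$, the ε-net theorem gives a sample of at most $C(v/p)\log(1/p)$ Gaussian points that meets every such intersection of Gaussian measure at least $p$.

Let $h=\lfloor n/2\rfloor$ and $\beta=C_0m^{-1/h}$, where $C_0\ge1$ is a sufficiently large absolute constant. If $\beta>1/2$, every input has $\mathcal P\le n\le4n\beta^2$. Otherwise, represent angles in $(-\pi,\pi]$ and consider

$$
K_Q=\{x:|\phi_k|\le\pi\beta\text{ for all even }k\}.
$$

Apart from the origin, this set is an intersection of $2h$ closed half-spaces. Its Gaussian measure is $p=\beta^h$. One dataset of nonzero points therefore meets every $K_Q$, with size at most

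$$
CDn\log n\cdot C_0^{-h}m\log m\ \le\ C\,2^nn^4\,C_0^{-n/3}\,m\ \le\ m .
$$

Each point of $K_Q$ has $\mathcal P\le2\sum_{k\text{ even}}s_k\le\pi^2n\beta^2$. In both cases, every rotation leaves a sample with $\mathcal P\le Cnm^{-2/h}\le Cnm^{-4/n}$. Equation (1) completes the proof of Eq. (11).

## Appendix D: Sharpness of the Gradient Bound

*a) Higher Moments:* The following step is a form of the duality of Kipnis, Marchioro, and Presutti [21]. For the unit vector $u=u^0$ in Eq. (16), the numbers $\mathbb E[u_{z_1}^2u_{z_2}^2u_{z_3}^2u_{z_4}^2]$ form a probability distribution on the cube.

A half-layer preserves the radius of each block and gives each bond a fresh uniform angle. The sum of these monomials over an equivalence class is a product of squared block radii, so it is preserved. After averaging, each monomial receives a fixed fraction of that sum, independent of the previous vector. A standard Gaussian vector is invariant under the half-layer, which shows that this fraction is proportional to $\zeta$.

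The distribution therefore evolves by $E_e$ and $E_o$, starting at $(i,i,i,i)$. Equation (17) with $\nu=4$, and the same argument for $v=v^0$, give

$$
\mathbb E u_j^8+\mathbb E v_j^8\le C\ell^{-4}e^{-c(j-i)^2/L}.
$$

Hölder's inequality in Eq. (16) now yields

$$
\big(\mathbb E(\omega^0_{jk})^4\big)^{1/4}\le C\ell^{-1}e^{-c[(j-i)^2+(k-i)^2]/L}. \tag{20}
$$

*b) Gaussian Inputs:* Take $x\sim\mathcal N(0,I_D)$ and $y=0$. For every $Q$, the angles are independent and uniform over the data, so the test in Section III-g passes. The function $\chi_{jk}$ is odd in exactly the variables $\phi_j$ and $\phi_k$ and even in the others. Distinct $\chi_{jk}$ are therefore orthogonal, and

$$
\mathcal L=\sum_{k-j\text{ odd}}2^{-(k-j+1)}\,\omega_{jk}^2 .
$$

Only chain-$0$ terms with an endpoint in $\{2r-1,2r\}$ depend on $\vartheta_r$, and their weights sum to at most $C$. Up to a sign, differentiation replaces that endpoint of $\omega^0_{jk}$ by the other site of the bond. Minkowski's inequality, Cauchy–Schwarz, and Eq. (20) give

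$$
\operatorname{Var}_\theta[\partial_{\vartheta_r}\mathcal L]\le C\ell^{-4}e^{-c(2r-i)^2/L}.
$$

The maximum over $r$ is $\mathcal O(\ell^{-4})$ and the sum is $\mathcal O(\ell^{-3})$, matching Eq. (13).
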